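# Learning Sparsely Observed Dynamics: Optimal Features and Computational Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a controlled differential equation with an unknown $C^s$ vector field from $n$ individuals whose state is measured only $m$ times. We show that the smallest number of features that linearize all such equations to accuracy $\eta$ is $\exp(\Theta(\eta^{-1/(s(s+1))}))$, in every dimension. Truncated signatures need $\exp(\Theta(\eta^{-1/s}))$. The optimal features yield a polynomial-time estimator with prediction error $O((m\log n)^{-s(s+1)})$, for $m$ up to a small power of $n$. This rate is optimal for statistical query algorithms. If learning parity with noise takes nearly exponential time, no polynomial-time algorithm improves the exponent of $\log n$. Without computational constraints, one measurement per individual already gives the rate $n^{-s/(2s+p)}$, where $p$ is the dimension of the state.

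## 1. Introduction

Many quantities are costly to measure but are driven by signals that are easy to record. A blood marker may be sampled twice a day while a bedside monitor runs continuously. Bleistein, Fermanian, Jannot and Guilloux (2023) model this situation by a controlled differential equation (CDE)
$$
y_t=y_0+\int_0^t F(y_r)\,dx_r,\qquad t\in[0,1], \tag{1}
$$
where $x_t\in\mathbb R^d$ is the feature path, $y_t\in\mathbb R^p$ is the target, and $F$ is unknown. The goal is to predict the target of a new individual from its features alone.

**Sparse data.** The feature path is recorded with noise on an irregular grid. The target is measured with noise at $m$ times per individual, and possibly only once.

**Model.** One can fit $F$ directly, in the spirit of Neural CDEs (Kidger et al., 2020), which leads to a non-convex problem. One can instead regress the target on the signature of $x$, as the SigLasso of Bleistein et al. does. This is cheap, but its guarantee relies on a convergent Taylor series, and its bound grows with the number of noisy feature samples. We assume only that $F$ is of class $C^s$, $s\ge1$, and ask how accurate *any* efficient method can be.

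**Contributions.** First, we find the optimal number of linear features for (1), up to a constant factor in its logarithm, and the exact approximation rate of signatures. Second, we build an efficient estimator and prove an oracle inequality in which the effect of feature noise vanishes as the grid is refined. Third, we prove matching lower bounds. For accurately recorded features, the worst-case root mean squared errors are as follows.

| Learner | Error |
|---|---|
| Unlimited computation | $\lesssim n^{-s/(2s+p)}$, even for $m=1$ |
| Our polynomial-time estimator | $\lesssim(m\log n)^{-s(s+1)}$, for $m\le n^{c}$ |
| Any statistical query learner with budget $n$ | $\gtrsim(m\log n)^{-s(s+1)}$ |
| Any regression on $D$ fixed features | $\gtrsim(\log D)^{-s(s+1)}$, for every $m$ |

**Related works.** Besides Bleistein et al. (2023), guarantees for signature regression are known when the target is linear in a truncated signature (Fermanian, 2022) or belongs to the Hilbert space of the signature kernel (Bayer and Kellermann, 2026). Sharp truncation rates are known for integrals of smooth functions along a diffusion (Horvath et al., 2026) and for convergent signature series (Abi Jaber et al., 2026). Bleistein and Guilloux (2024) bound the generalization error of Neural CDEs, and Gusev et al. (2026) study the information lost by sampling the driver. We know of no earlier result that identifies the best feature map, or the best efficiently attainable rate, for (1).

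Several of our tools are borrowed. The upper bound combines the Koopman–von Neumann embedding (see Joseph, 2020), the counting of Taylor polynomials of Kolmogorov and Tikhomirov (1959), and weighted Taylor truncation (Cohen and DeVore, 2015). The factor $s+1$ also appears in the quantum complexity of initial value problems (Kacewicz, 2006). The lower bounds use standard properties of parities (Blum et al., 1994; Kamath et al., 2020) and the uncomputation trick of Bennett (1973). Related hardness results hold for hidden Markov models (Mossel and Roch, 2006) and periodic neurons (Song et al., 2021). Our hard systems have a scalar state, which is measured in full.

**Overview.** Section 2 describes the model and the estimator, and Section 3 states the results. The proofs are in the appendix.

## 2. Model and Assumptions

We fix integers $p\ge1$, $d\ge2$ and real numbers $s\ge1$, $B\ge1$. Constants $c,C>0$, including those implicit in $\asymp$, depend only on these four numbers.

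### 2.1. A Hölder Model on the Dynamics

Let $\|F\|_{C^s}$ be the largest of the sup norms of the derivatives of order $<s$ of the entries of $F$, and of the $(s-\lceil s\rceil+1)$-Hölder seminorms of those of order $\lceil s\rceil-1$. Thus $s=1$ means bounded and Lipschitz.

**Assumption 1.** The target solves (1) with $y_0=0$ and $F\in\mathcal F=\{F:\mathbb R^p\to\mathbb R^{p\times d}:\|F\|_{C^s}\le B\}$.

**Assumption 2.** The feature path belongs to $\mathcal X_1$, where $\mathcal X_\Delta$ is the set of paths $[0,\Delta]\to\mathbb R^d$ with 1-Lipschitz coordinates.

Any other Lipschitz constant can be absorbed into $B$. The target stays in $W=[-dB,dB]^p$. Time need not be a coordinate of $x$, although it is one in all our lower bounds.

### 2.2. Linearizing the CDE

For $\Delta\in(0,1]$ and $x\in\mathcal X_\Delta$, let $\Psi_F(w,x)=y_\Delta-w$, where $y$ solves (1) from $w$.

**Definition 2.1.** Let $D(\Delta,\eta)$ be the smallest $D$ for which some map $\phi:W\times\mathcal X_\Delta\to\mathbb R^{p\times D}$ has the following property: for every $F\in\mathcal F$ there is $\theta_F\in\mathbb R^D$ with
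$$
\sup_{w,x}|\Psi_F(w,x)-\phi(w,x)\theta_F|\le\Delta\eta .
$$

The usual feature map is the truncated signature $S_N(x)$. It collects the iterated integrals $\int_{t_1<\dots<t_k}dx^{(i_1)}_{t_1}\cdots dx^{(i_k)}_{t_k}$ for $0\le k\le N$, and has dimension of order $d^N$.

**An insight on the exponent.** An oscillation of $F$ of wavelength $1/K$ can have amplitude $K^{-s}$. To predict its effect, one must locate the state to within $1/K$. A bump of $F$ of width $1/N$ displaces the state by about $N^{-s-1}$. When $K=N^{s+1}$, each of the $\Delta N$ bumps crossed in time $\Delta$ therefore matters. This suggests that accuracy $N^{-s(s+1)}$ costs $2^{\Delta N}$ features. The main difficulty is to show that no system is harder than this.

### 2.3. The Learning Problem

We observe $n$ independent and identically distributed individuals.

**Assumption 3.** Each individual has a feature grid $\mathcal D\subset[0,1]$ containing $0$ and $1$, with gaps at most $h\le1$, and target times $T_k\in(\frac{k-1}m,\frac km]$ for $k=1,\dots,m$. The joint law of $(x,\mathcal D,T_1,\dots,T_m)$, called the design, is arbitrary and unknown.

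**Assumption 4.** We observe the sampling times, $X_t=x_t+\xi_t$ for $t\in\mathcal D$, and $Y_k=y_{T_k}+\varepsilon_k$. The noises are centered, mutually independent and independent of the design. The $\xi_t$ are $\sigma^2$-subgaussian and the $\varepsilon_k$ are 1-subgaussian.

A learner predicts $y_{T_k}$ for a new individual from its sampling times and feature series. Its risk is
$$
\mathcal R=\max_{k\le m}\big(\mathbb E|\hat y_k-y_{T_k}|^2\big)^{1/2},
$$
where the expectation includes the training sample.

**The estimator.** Replace each feature series by the path $\tilde x\in\mathcal X_1$ of Lemma 3.3 below. Set $T_0=0$ and $\Delta=\min(1,2/m)$, and define $\tilde x^k\in\mathcal X_\Delta$ by $\tilde x^k_t=\tilde x_{\min(T_{k-1}+t,T_k)}$. Split the sample into $m$ batches of size $n'=\lfloor n/m\rfloor$. Given a feature map $\phi$, set $\hat y_0=0$ and, for $k=1,\dots,m$,
$$
\Phi_k=\sum_{l=1}^k\phi(\hat y_{l-1},\tilde x^l),\qquad
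\hat\theta_k\in\operatorname*{arg\,min}_{\theta\in[-1,1]^D}\frac1{n'}\sum_{i\in\text{batch }k}|Y^i_k-\Phi^i_k\theta|^2,\qquad
\hat y_k=\operatorname{proj}_W(\Phi_k\hat\theta_k). \tag{2}
$$
Each step is a convex least squares problem, which need only be solved to within $n^{-1/2}$.

## 3. Theoretical Guarantees

### 3.1. Mathematical Setup

A learner is *linear of dimension $D$* if each coordinate of $\hat y_m$ lies in a $D$-dimensional space of functions chosen without using the target measurements. Examples are SigLasso with $D$ signature coefficients, and kernel ridge regression with any fixed kernel, for which $D=nm$.

A *statistical query (SQ) learner with budget $n$* (Kearns, 1998) does not see the sample. It adaptively submits at most $n$ functions of one individual's data, with values in $[-1,1]$. It receives their expectations up to an adversarial error of $1/n$.

For $a,u\in\{0,1\}^\ell$, let $\chi_a(u)=(-1)^{a\cdot u}$. *Learning parity with noise* (LPN) asks to recover $a$ from independent pairs $(u,\chi_a(u))$, where $u$ is uniform and each label is flipped with probability $1/4$. The algorithm of Blum, Kalai and Wasserman (2003) takes time $2^{O(\ell/\log\ell)}$, and it is commonly conjectured that time $2^{\ell^{1-o(1)}}$ is necessary. Running times count arithmetic operations, and include both training and prediction.

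### 3.2. Main Results

We begin with the approximation error.

**Theorem 3.1 (Optimal linearization).** *For all $\Delta\in(0,1]$ and $0<\eta\le c$,*
$$
\log D(\Delta,\eta)\asymp\Delta\,\eta^{-\frac1{s(s+1)}}+\log\frac1\eta .
$$
*More precisely, let $N\ge2$ be a power of two and $\Lambda=\Delta N+\log N$. There is a map $\phi_N$, whose dimension $D$ and entries are bounded by $e^{C\Lambda}$, such that every $F\in\mathcal F$ has a vector $\theta_F\in[-1,1]^D$ with*
$$
\sup_{w,x}|\Psi_F(w,x)-\phi_N(w,x)\theta_F|\le C\Delta N^{-s(s+1)}. \tag{3}
$$

The same method gives the rate of signatures, without any convergent Taylor series.

**Proposition 3.2.** *For $N\ge1$,*
$$
\sup_{F\in\mathcal F}\ \inf_\theta\ \sup_{x\in\mathcal X_1}|\Psi_F(0,x)-\theta^\top S_N(x)|\asymp N^{-s}.
$$

With $D$ features, the truncated signature thus has error $(\log D)^{-s}$, whereas the optimum is $(\log D)^{-s(s+1)}$. We turn to the discretization error, and set
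$$
\delta=h+\big(\sigma^2h\log(2/h)\big)^{1/3}.
$$

**Lemma 3.3.** *One can compute from the feature series, in linear time, a piecewise linear path $\tilde x\in\mathcal X_1$ such that the solution $\tilde y$ of (1) driven by $\tilde x$ satisfies $\mathbb E\|\tilde y-y\|_\infty^2\le C\delta^2$.*

Combining these bounds gives the oracle inequality.

**Theorem 3.4 (An oracle inequality).** *Under Assumptions 1–4, for $m\le n$, the estimator (2) with $\phi=\phi_N$ satisfies*
$$
\mathcal R\le CN^{-s(s+1)}+C\delta+(mN)^Ce^{CN/m}\,n^{-1/8}.
$$
*It runs in time polynomial in $e^{N/m}$, $N$ and the size of the data. The same bound holds if the sample is replaced by $m(D^2+D)$ statistical queries with error $1/n$.*

The next bounds hold even when $T_k=k/m$, the target noise is standard Gaussian, and the feature paths are piecewise linear and revealed exactly.

**Theorem 3.5 (Lower bounds).** *Let $m,\ell\ge1$ and $n,D\ge2$. Let $\mathcal R^*$ be the supremum of a learner's risk over $F\in\mathcal F$ and over such designs.*

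1. *A linear learner of dimension $D$ has $\mathcal R^*\ge c(\log D)^{-s(s+1)}$.*
2. *An SQ learner with budget $n$ has $\mathcal R^*\ge c(m\log n)^{-s(s+1)}$.*
3. *If a polynomial-time learner has $\mathcal R^*\le c(m\ell)^{-s(s+1)}$ with $n$ individuals, then LPN in dimension $\ell$ can be solved with probability at least $2/3$ in time polynomial in $n,m,\ell$.*

**Corollary 3.6 (The efficient rate).** *For $n\ge C$ and $m\le n^{c}$, the risk*
$$
C\big((m\log n)^{-s(s+1)}+\delta\big)
$$
*is attained in polynomial time, and also by an SQ learner with budget $n$. Moreover, for every $\gamma>0$:*

- *If LPN is not solvable in polynomial time and $m$ is fixed, no polynomial-time learner has $\mathcal R^*=O(n^{-\gamma})$.*
- *If LPN requires time $2^{\ell^{1-o(1)}}$, no polynomial-time learner has $\mathcal R^*=O((m\log^{1+\gamma}n)^{-s(s+1)})$.*

These limits do not come from a lack of information.

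**Proposition 3.7.** *For every $m\ge1$, some estimator has $\mathcal R\le C(n^{-s/(2s+p)}+\delta)$. If $m=1$ and $d>p$, every estimator has $\mathcal R^*\ge cn^{-s/(2s+p)}$.*

**Remark 3.8 (Hidden states).** The gain from $m$ requires measuring the whole state. Suppose that $p\ge2$ and that only one coordinate of $y$ is measured and predicted. With exact features, the optimal SQ rate is then $(\log n)^{-s(s+1)}$ for all $m\le n^c$.

## 4. Conclusion

Polynomially many individuals suffice to learn a $C^s$ system to accuracy $\eta$. The required SQ budget, however, is exponential in $\eta^{-1/(s(s+1))}/m$, up to polynomial factors. Sparse observation therefore creates an exponential gap between information and computation.

The results are worst-case over designs, and the hard designs are highly structured. Whether generic random drivers are easier remains open. Our estimator uses $s$, $B$, $h$ and $\sigma$, its constants are large, and we have not tested it numerically.

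# Supplementary Material

## A. Mathematical details

### A.1. Stability

For fields with $C^s$ norm at most $C$ and for $x,x'\in\mathcal X_\Delta$,
$$
|\Psi_F(w,x)-\Psi_{F'}(w',x')|\le C\Delta\big(|w-w'|+\|F-F'\|_\infty\big)+C\|x-x'\|_\infty. \tag{4}
$$
Indeed, the difference equals $\int F(y)\,d(x-x')+\int(F(y)-F'(y'))\,dx'$. Since $t\mapsto F(y_t)$ is Lipschitz, integration by parts bounds the first term by $C\|x-x'\|_\infty$. Gronwall's lemma gives (4). Only the values of $F-F'$ along $y'$ matter.

### A.2. Projections and extensions

Fix $r=\lceil2(s+1)^2\rceil$ and $R=2r+3$. Let $\varphi$ be a tensor product Daubechies scaling function on $\mathbb R^p$, compactly supported and of class $C^{R+1}$. For $\kappa\in\{1,2,4,\dots\}$, set
$$
\Pi_\kappa f=\sum_{v\in\mathbb Z^p}\kappa^p\langle f,\varphi(\kappa\cdot-v)\rangle\,\varphi(\kappa\cdot-v).
$$
These operators satisfy $\Pi_\kappa\Pi_{\kappa'}=\Pi_{\min(\kappa,\kappa')}$ and reproduce polynomials of degree at most $R$ (Meyer, 1992, Chapters 2–3). Since they are local, for $|\alpha|\le R+1$ we have
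$$
\begin{gathered}
\|f-\Pi_\kappa f\|_\infty\le C\kappa^{-s}\|f\|_{C^s},\qquad
\|\partial^\alpha\Pi_\kappa f\|_\infty\le C\kappa^{|\alpha|}\|f\|_\infty,\\
\|\partial^\alpha\Pi_\kappa f\|_\infty\le C\kappa^{|\alpha|-1}\|f\|_{C^s}\quad(\alpha\ne0).
\end{gathered}\tag{5}
$$

We also use Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4). Let finitely many points $v_i$ and polynomials $P_i$ of degree $<s$ satisfy
$$
|\partial^\alpha P_i(v_i)|\le C_1,\qquad|\partial^\alpha(P_i-P_{i'})(v_i)|\le C_1|v_i-v_{i'}|^{s-|\alpha|}\qquad(|\alpha|<s). \tag{6}
$$
Then an explicit formula gives a function with $C^s$ norm at most $CC_1$ whose Taylor polynomial at each $v_i$ is $P_i$.

### A.3. A Galerkin approximation of trajectories

Let $\mathbb T$ be a product of $q=2p$ circles of lengths at least 4. For $M\ge1$, let $\pi_M$ be the orthogonal projection of $L^2(\mathbb T)$ onto the space $E_M$ spanned by the characters $e^{i\xi\cdot z}$ with $|\xi|\le M$. For a possibly complex vector field $V$, set
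$$
A_Vf=-\tfrac12\big(V\cdot\nabla f+\operatorname{div}(Vf)\big),\qquad A^M_V=\pi_MA_V\pi_M.
$$
Integration by parts shows that
$$
\|A_V^M\|\le M\|V\|_\infty,\qquad\text{and that }A_V^M\text{ is skew-adjoint if }V\text{ is real}. \tag{7}
$$

**Lemma A.1.** *For each $z_0\in\mathbb T$ there are real $f_0,g_0\in E_M$, of $L^2$ norm at most $C$, with the following property. Let $(V_t)_{t\le1}$ be real, bounded and measurable in $t$, with spatial derivatives of orders $1,\dots,R$ bounded by $C_0$. Let $H$ have derivatives of orders $0,\dots,R$ bounded by $C_0$. If*
$$
\dot z_t=V_t(z_t),\qquad\dot f_t=A^M_{V_t}f_t,\qquad\dot g_t=A^M_{V_t}g_t,
$$
*then $|H(z_t)-\int_{\mathbb T}Hf_tg_t|\le C'M^{-r}$ for $t\le1$. The constant $C'$ depends on $C_0$, but not on $\mathbb T$ or $\|V\|_\infty$.*

*Proof.* Choose real smooth functions $\varphi_1,\varphi_2$ supported in the unit ball. We require that $\varphi_1$ have integral 1 and vanishing moments of orders $1,\dots,2r-1$, and that $\varphi_2=1$ on its support. Put
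$$
f_0^*=M^{q/4}\varphi_1(\sqrt M(\cdot-z_0)),\qquad g_0^*=M^{q/4}\varphi_2(\sqrt M(\cdot-z_0)).
$$
Let $\Theta_t$ be the flow of $V$. By the variational equations, the derivatives of orders $1,\dots,R$ of $\Theta_t^{\pm1}$ are bounded by $C'$. The function
$$
f_t^*=(f_0^*\circ\Theta_t^{-1})\,(\det D\Theta_t^{-1})^{1/2}
$$
solves $\dot f^*_t=A_{V_t}f^*_t$, and satisfies $\|f_t^*\|_{H^k}\le C'M^{k/2}$ for $k\le R-1$. Define $g_t^*$ likewise. A change of variables and Taylor's formula give
$$
\int Hf_t^*g_t^*=\int H\big(\Theta_t(z_0+v/\sqrt M)\big)\varphi_1(v)\,dv=H(z_t)+O(M^{-r}). \tag{8}
$$

Let $Q$ be convolution with $M^q\vartheta(M\cdot)$. Here $\vartheta$ is a real Schwartz function whose Fourier transform equals 1 near the origin and is supported in the unit ball. Set $f_0=Qf_0^*$, $g_0=Qg_0^*$ and $k=2r+1$. We have
$$
[Q,A_V]f=\int M^q\vartheta(Mv)\,\Gamma(v)\,dv,\qquad\Gamma(v)=A_{V(\cdot-v)-V}\,f(\cdot-v).
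$$
The $L^2$-valued function $\Gamma$ vanishes at 0. Its derivatives of order $k$ have norm at most $C'(1+|v|)\|f\|_{H^{k+1}}$, because only increments and derivatives of $V$ occur. All moments of $\vartheta$ of positive order vanish, so Taylor's formula yields
$$
\|[Q,A_{V_t}]f_t^*\|_2\le C'M^{-k}M^{(k+1)/2}=C'M^{-r}.
$$
Since $Q=\pi_MQ$,
$$
\frac d{dt}Qf_t^*=A^M_{V_t}Qf_t^*+\pi_M[Q,A_{V_t}]f_t^*.
$$
By (7) and Duhamel's formula, $\|f_t-Qf_t^*\|_2\le C'M^{-r}$. Moreover $\|Qf_t^*-f_t^*\|_2\le CM^{-k}\|f^*_t\|_{H^k}\le C'M^{-r}$. The same bounds hold for $g$. We conclude by (8) and the Cauchy–Schwarz inequality. ∎

## B. Proofs

### B.1. An entire approximation of the solution map

We first approximate $\Psi_F$ by an entire function of $F$ with controlled growth. Fix a cube and a bound $B'$, on which the constants of this subsection may depend. All fields in the next lemma are supported in that cube. Let $\gamma=1/(2s+2)$.

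**Lemma B.1.** *Let $K$ be a power of two, $w\in W$ and $x\in\mathcal X_\Delta$. There is a map $F\mapsto\mathcal E_K(F)\in\mathbb C^p$ on complex $C^s$ fields which depends only on $\Pi_KF$, is real for real $F$, and is entire on finite-dimensional subspaces. It has the following properties.*

1. *If $F$ is real and $\|F\|_{C^s}\le B'$, then $|\mathcal E_K(F)-\Psi_F(w,x)|\le C\Delta K^{-s}$.*
2. *For such $F$ and every complex $G$,*
$$
|\mathcal E_K(F+G)|\le C\Delta(1+\|G\|_{C^s})\exp\Big(C\Delta\big(K\|G\|_\infty+K^\gamma\|G\|_{C^s}\big)\Big).
$$
3. *The coefficient of $\lambda^k$ in $\mathcal E_K(\lambda F)$ is a linear function, not depending on $x$, of the $k$-th signature level of $x$.*

*Proof.* Write $F_\kappa=\Pi_\kappa F$ and $F_{1/2}=0$. First let $F$ be as in item 1, and let $y^\kappa$ be the solution from $w$ with field $F_\kappa$. By (5), these fields are uniformly Lipschitz. Gronwall's lemma then gives
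$$
|y^K_\Delta-y_\Delta|\le C\Delta K^{-s},\qquad|y_t^\kappa-y_t^{\kappa/2}|\le C_2\kappa^{-s}.
$$
Fix a smooth compactly supported $\omega$ equal to 1 on the ball of radius $C_2$. For any complex $F$ and $z=(z',z'')\in\mathbb R^{2p}$, define
$$
H_F^\kappa(z)=\omega(z'')\,\kappa^s\Big[F_\kappa\Big(\frac{z'}\kappa+\frac{z''}{\kappa^s}\Big)-F_{\kappa/2}\Big(\frac{z'}\kappa\Big)\Big],\qquad
V_F^\kappa(z)=\begin{pmatrix}\kappa F_{\kappa/2}(z'/\kappa)\\H_F^\kappa(z)\end{pmatrix}.
$$
Both are linear in $F$. For $F$ as in item 1, the path $z_t^\kappa=(\kappa y_t^{\kappa/2},\kappa^s(y_t^\kappa-y_t^{\kappa/2}))$ solves $dz=V_F^\kappa(z)\,dx$ from $(\kappa w,0)$. Summing over the powers of two $1\le\kappa\le K$, we get
$$
y_\Delta^K-w=\sum_\kappa\kappa^{-s}\int_0^\Delta H_F^\kappa(z_t^\kappa)\,dx_t. \tag{9}
$$

To bound these fields, write
$$
H_F^\kappa(z)=\omega(z'')\Big[\kappa^s(F_\kappa-F_{\kappa/2})\Big(\frac{z'}\kappa\Big)+\int_0^1z''\cdot(\nabla F_\kappa)\Big(\frac{z'+t\kappa^{1-s}z''}\kappa\Big)dt\Big].
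$$
We have $F_\kappa-F_{\kappa/2}=\Pi_\kappa(F-F_{\kappa/2})$ and $\kappa^{1-s}\le1$. Hence (5) bounds by $C\|F\|_{C^s}$ the derivatives of $H_F^\kappa$ of orders $0,\dots,R$, and those of $V_F^\kappa$ of orders $1,\dots,R$. It also gives
$$
\|V_F^\kappa\|_\infty\le C(\kappa\|F\|_\infty+\|F\|_{C^s}). \tag{10}
$$
The field $V_F^\kappa$ vanishes for $|z'|\ge C\kappa$ and does not depend on $z''$ for $|z''|\ge C$. We may therefore regard it, together with $z^\kappa$, as defined on a torus with periods $C\kappa$ in $z'$ and $C$ in $z''$.

Set $M_\kappa=(K/\kappa)^\gamma$. Let $f_t^\kappa,g_t^\kappa$ solve the linear equations of Lemma A.1 with $M=M_\kappa$, $z_0=(\kappa w,0)$ and $V_t=V_F^\kappa\dot x_t$. These equations make sense for complex $F$. Define
$$
\mathcal E_K(F)=\sum_\kappa\kappa^{-s}\int_0^\Delta\Big(\int_{\mathbb T}H_F^\kappa f_t^\kappa g_t^\kappa\Big)dx_t. \tag{11}
$$
The equations are finite-dimensional, their coefficients are linear in $F$, and (11) involves no complex conjugation. This gives the properties in the first sentence of the lemma. Picard iteration of the linear CDE satisfied by $f^\kappa\otimes g^\kappa$ gives item 3.

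Since $r\gamma\ge s+1$, Lemma A.1 bounds the difference between (9) and (11) by
$$
C\Delta\sum_\kappa\kappa^{-s}(\kappa/K)^{s+1}\le C\Delta K^{-s}.
$$
This proves item 1. For item 2, the real field $F$ contributes a skew-adjoint operator. By (7) and (10), the norms of $f_t^\kappa$ and $g_t^\kappa$ therefore grow at an exponential rate of at most
$$
CM_\kappa(\kappa\|G\|_\infty+\|G\|_{C^s})\le C(K\|G\|_\infty+K^\gamma\|G\|_{C^s}).
$$
Inserting this in (11) completes the proof. ∎

### B.2. Proof of the upper bound in Theorem 3.1

Let $K$ be the power of two in $[N^{s+1},2N^{s+1})$, and let $L=\lceil\Delta N\rceil$. We describe $F$ along the trajectory at resolution $1/N$, and then expand $\mathcal E_K$ in the remaining part of $F$.

**Step 1: a coarse record of the trajectory.** For $v\in N^{-1}\mathbb Z^p$, let $P_vF$ be the polynomial of degree $<s$ whose derivatives at $v$ are the $\partial^\alpha F(v)$, rounded down entrywise to multiples of $N^{|\alpha|-s}$. With $t_i=i\Delta/L$, run the Euler scheme
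$$
\bar y_0=w,\qquad v_i=\lfloor N\bar y_i\rfloor/N,\qquad P_i=P_{v_i}F,\qquad\bar y_{i+1}=\bar y_i+P_i(v_i)(x_{t_{i+1}}-x_{t_i}). \tag{12}
$$
Call $\tau=(v_i,P_i)_{0\le i\le L}$ the *record* of $(F,w,x)$. We have $|P_i(v_i)-F(\bar y_i)|\le C/N$, so the usual Euler estimate gives $|\bar y_i-y_{t_i}|\le C/N$.

For a suitable constant $C_1$, the trajectory $y$ thus stays within $C_1/N$ of $\{v_i\}$, and
$$
|v_0|\le C_1,\qquad|v_{i+1}-v_i|\le C_1/N,\qquad\text{(6) holds}.
$$
The last property follows from Taylor's formula, since distinct lattice points are at least $1/N$ apart. Call *admissible* any sequence with these three properties whose points and derivatives lie on the prescribed lattices.

An admissible sequence has at most $N^C$ choices for $(v_0,P_0)$. Given $(v_i,P_i)$, there are at most $C$ choices for $v_{i+1}$, and then (6) leaves at most $C$ choices for $P_{i+1}$. Hence there are at most $N^CC^L\le e^{C\Lambda}$ admissible sequences.

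For an admissible $\tau$, define two indicators.

- Let $\mathbf 1_\tau(F)=1$ if $P_{v_i}F=P_i$ for all $i$.
- Let $\mathbf 1_\tau(w,x)=1$ if the recursion for $\bar y_i$, run with the matrices $P_i(v_i)$ of $\tau$, gives $\lfloor N\bar y_i\rfloor/N=v_i$ for all $i$.

By induction on $i$, the product $\mathbf 1_\tau(F)\mathbf 1_\tau(w,x)$ equals 1 exactly when $\tau$ is the record of $(F,w,x)$.

**Step 2: localization.** For each admissible $\tau$, Whitney's theorem and a fixed cutoff give a real field $F_\tau$ with Taylor polynomial $P_i$ at $v_i$. It is supported in a fixed cube and satisfies $\|F_\tau\|_{C^s}\le C$. Let $\omega_\tau$ be smooth, equal to 1 within $C_1/N$ of $\{v_i\}$, and supported in the $3C_1/N$-neighborhood $U_\tau$ of this set, with $|\partial^\alpha\omega_\tau|\le CN^{|\alpha|}$.

When $\mathbf 1_\tau(F)=1$, put $G=\omega_\tau(F-F_\tau)$. This field depends only on $\tau$ and $F$. By Taylor's formula, the function $N^s(F-F_\tau)(v_i+\cdot/N)$ has bounded $C^s$ norm on every ball of fixed radius centered at 0. The Leibniz rule then gives $\|\partial^\alpha G\|_\infty\le CN^{|\alpha|-s}$ for $|\alpha|<s$, and bounds the top-order Hölder quotients of $G$ at distances below $1/N$. The sup bounds control these quotients at larger distances. Thus
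$$
\|G\|_\infty\le CN^{-s},\qquad\|G\|_{C^s}\le C.
$$
If also $\mathbf 1_\tau(w,x)=1$, then $F_\tau+G=F$ along the trajectory, so the two fields have the same solution. Lemma B.1, with a sufficiently large cube and bound $B'$, gives
$$
|\Psi_F(w,x)-\mathcal E_K(F_\tau+\Pi_KG)|\le C\Delta K^{-s}. \tag{13}
$$

**Step 3: coordinates.** Write $K=2^JN$ and
$$
\Pi_KG=\Pi_NG+\sum_{j=1}^J\Pi_{2^jN}(G-\Pi_{2^{j-1}N}G).
$$
Let $(\varphi_i)_{i\in I_j}$ list the products of a matrix unit with a function $\varphi(2^jN\cdot-v)$ supported within $C/N$ of $U_\tau$. Then $|I_j|\le CL2^{jp}$. Define
$$
G_\beta=C_3\sum_{j=0}^J(2^jN)^{-s}\sum_{i\in I_j}\beta_i\varphi_i.
$$
By (5) and Step 2, for a large constant $C_3$ we have $\Pi_KG=G_\beta$ for a real vector $\beta=\beta(\tau,F)$ with all $|\beta_i|\le1$.

Let $\rho=2^{1/(2s)}$, and consider the complex polydisc $\{|\beta_i|\le\rho^{j+1}\text{ for }i\in I_j\}$. Since $\rho<2^s$ and $2^J\le2N^s$, on this polydisc we have
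$$
\|G_\beta\|_\infty\le CN^{-s}\sum_j(\rho2^{-s})^j\le CN^{-s},\qquad\|G_\beta\|_{C^s}\le C\sum_{j\le J}\rho^j\le C\sqrt N.
$$
Also $KN^{-s}\le2N$ and $K^\gamma\le C\sqrt N$. Item 2 of Lemma B.1 therefore gives
$$
|\mathcal E_K(F_\tau+G_\beta)|\le C\Delta\sqrt N\,e^{C\Delta N}\le\Delta e^{C\Lambda} \tag{14}
$$
throughout the polydisc.

**Step 4: truncation.** Expand $\mathcal E_K(F_\tau+G_\beta)=\sum_\nu c_{\tau,\nu}(w,x)\beta^\nu$. The coefficients are real, and are bounded by $e^{C\Lambda}$ by Cauchy's estimates. Give the monomial $\beta^\nu$ the weight $\|\nu\|=\sum_j(j+1)\sum_{i\in I_j}\nu_i$.

Suppose that all $|\beta_i|\le1$, and replace $\beta_i$ by $\lambda^{j+1}\beta_i$ for $i\in I_j$. Cauchy's estimate on $|\lambda|=\rho$ and (14) bound the sum of the terms of weight $k$ by $\Delta e^{C\Lambda}\rho^{-k}$. Hence, for a large constant $C_4$,
$$
\Big|\mathcal E_K(F_\tau+G_\beta)-\sum_{\|\nu\|\le C_4\Lambda}c_{\tau,\nu}\beta^\nu\Big|\le\Delta K^{-s}. \tag{15}
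$$
With $b=2^{-p-1}$, the number of retained monomials is at most
$$
b^{-C_4\Lambda}\sum_\nu b^{\|\nu\|}=b^{-C_4\Lambda}\prod_j(1-b^{j+1})^{-|I_j|}\le\exp\Big(C\Lambda+CL\sum_j2^{jp}b^{j+1}\Big)\le e^{C\Lambda}.
$$

Let $\phi_N(w,x)$ have the columns $\mathbf 1_\tau(w,x)c_{\tau,\nu}(w,x)$, for admissible $\tau$ and $\|\nu\|\le C_4\Lambda$. Let the corresponding entry of $\theta_F$ be $\beta(\tau,F)^\nu$ if $\mathbf 1_\tau(F)=1$, and 0 otherwise. Only the record of $(F,w,x)$ contributes to $\phi_N\theta_F$, so (13) and (15) prove (3). Taking $N\asymp\eta^{-1/(s(s+1))}$ gives the upper bound on $D(\Delta,\eta)$. ∎

### B.3. Two families of hard systems

**Lemma B.2 (Parities).** *Let $\Delta\in(0,1]$ and $\ell\ge1$. There are fields $F_a\in\mathcal F$ and paths $x^u\in\mathcal X_1$, indexed by $a,u\in\{0,1\}^\ell$, whose solutions from 0 satisfy*
$$
y_{k\Delta}=k\Delta\big(1+\eta_\ell\chi_a(u)\big)e_1\qquad\text{for all integers }0\le k\le1/\Delta.
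$$
*Here $\eta_\ell\asymp(\Delta/\ell)^{s(s+1)}$ and $\eta_\ell\le(\Delta/\ell)^2/400$. Each $x^u$ has at most $C(\ell/\Delta)^{s+1}$ linear pieces.*

*Proof.* We use the scalar equation $dy=dt+g_a(y)\,dx^{(2)}$, with all other coordinates equal to zero. Fix a smooth $\psi$ supported in $(0,1)$ and equal to 1 on $[1/8,7/8]$. Let $\psi_I$ be its affine copy on an interval $I$. For a small constant $c_0\le1/2$, set
$$
b_1=\frac\Delta{3\ell},\qquad b_2=\frac{c_0b_1^{s+1}}2,\qquad\ell'=\Big\lfloor\frac\Delta{3b_2}\Big\rfloor\ge4\ell,\qquad\eta_\ell=\frac{c_0b_2^{s+1}(\ell'-\ell)}{2\Delta}.
$$
Then $c_0b_2^s/24\le\eta_\ell\le c_0b_2^s/6\le b_2/12$, which gives the stated bounds on $\eta_\ell$. Also $\ell b_2\le b_1/12$.

Divide the first and last thirds of $[0,\Delta]$ into $\ell$ cells of length $b_1$ each. Place $\ell'$ consecutive cells of length $b_2$ in the middle third. Define $g_a$ and $\dot x^{(2)}$ by the following table, set them to zero elsewhere, and extend both with period $\Delta$.

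| Cell $I$ | $g_a$ on $I$ | $\dot x^{(2)}$ on the middle half of $I$ |
|---|---|---|
| $j$-th of the first third | $c_0b_1^sa_j\psi_I$ | $u_j$ |
| $j$-th of the middle third | $c_0b_2^s(-1)^j\psi_I$ | $(-1)^j\mathbf 1_{j\le\ell'-\ell}$ |
| $j$-th of the last third | $c_0b_1^sa_j\psi_I$ | $-u_j$ |

The bumps have disjoint supports, so $\|g_a\|_{C^s}\le1$ for small $c_0$. We follow the offset $y_t-t$ through period $k+1$, assuming that it starts at $k\Delta\eta_\ell\chi_a(u)$ and that $(k+1)\Delta\le1$.

In the first third, as long as the offset is at most $b_1/8$ in absolute value, $\psi_I(y_t)=1$ for $t$ in the middle half of $I$. The $j$-th cell then adds exactly $b_2a_ju_j$ to the offset. The condition persists because $\ell b_2+\eta_\ell<b_1/8$. In total the offset gains $b_2\,a\cdot u$.

In the middle third, write the offset as $b_2\,a\cdot u+\varrho_t$. Suppose that $|\varrho_t|\le b_2/8$ and that $t$ lies in the middle half of cell $j\le\ell'-\ell$. Then $y_t$ lies on the plateau of cell $j+a\cdot u$, so $\dot\varrho_t=c_0b_2^s\chi_a(u)$. Thus $\varrho$ gains exactly $\Delta\eta_\ell\chi_a(u)$. The condition persists because $|\varrho_t|\le\eta_\ell\le b_2/12$.

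The last third removes $b_2\,a\cdot u$, by the same argument as for the first. The claim follows by induction on $k$. ∎

**Lemma B.3 (Signs).** *Let $1\le q\le\min(p,d-1)$, let $K\ge1$ be an integer, and set $\eta=cK^{-s}$. Let $\lambda_j$ be the centers of the $K^q$ equal cubes tiling $[0,1/4]^q\subset\mathbb R^p$. For $\lambda\in[0,1/4]^q$, put $x_t^\lambda=(t,\min(4t,1)\lambda,0)$. For any signs $\varsigma_j$ there is $F\in\mathcal F$ such that, for all $j$:*

1. *$\Psi_F(\lambda_j,x^0|_{[0,\Delta]})=\Delta\eta\varsigma_je_1$;*
2. *$\Psi_F(0,x^{\lambda_j})=\lambda_j+\varsigma_j\mu_je_1$ for some $\mu_j\in[\eta/2,\eta]$.*

*Proof.* A sum of disjoint bumps gives a function $g$ with $\|g\|_{C^s}\le1$, $|g|\le\eta$, and $g=\eta\varsigma_j$ within distance $\eta$ of $\lambda_j$. Take
$$
dy=g(y)e_1\,dt+\sum_{i\le q}e_i\,dx^{(i+1)}.
$$
Item 1 is immediate. In item 2, we have $|y_t-\lambda_j|\le\eta$ for $t\ge1/4$. The drift therefore contributes exactly $3\eta\varsigma_j/4$ on $[1/4,1]$, and at most $\eta/4$ in absolute value before. ∎

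### B.4. End of the proof of Theorem 3.1, and proof of Proposition 3.2

The parities form an orthonormal basis of $L^2(\{0,1\}^\ell)$ for the uniform law. Hence every subspace $E$ satisfies
$$
2^{-\ell}\sum_a\operatorname{dist}(\chi_a,E)^2=1-2^{-\ell}\dim E. \tag{16}
$$

**Lower bound in Theorem 3.1.** Suppose that $\eta\le\eta_\ell/2$ in Lemma B.2. Then every $\chi_a$ is within $1/2$ of the span of the constants and the entries of the first row of $u\mapsto\phi(0,x^u|_{[0,\Delta]})$. By (16), $D+1\ge\frac342^\ell$. We may take $\ell=\lfloor c\Delta\eta^{-1/(s(s+1))}\rfloor$ whenever this integer is positive.

Next use item 1 of Lemma B.3, with $q=1$ and $K\asymp\eta^{-1/s}$ chosen so that the amplitude $cK^{-s}$ exceeds $\eta$. The features then span a subspace of $\mathbb R^K$ that meets every open orthant. Such a subspace has no nonzero normal vector, so $D\ge K$. The two bounds together prove the claim. ∎

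**Proposition 3.2.** For the upper bound, cut $F$ off outside a neighborhood of $W$. Item 2 of Lemma B.1, with base field 0, gives $|\mathcal E_K(\lambda F)|\le Ce^{CK}$ for $|\lambda|\le2$. Truncating the series in $\lambda$ at degree $N$ thus changes its value at $\lambda=1$ by at most $Ce^{CK}2^{-N}$. For large $N$, choose a power of two $K\in[cN,2cN]$ with $c$ small, and apply items 1 and 3. For bounded $N$, take $\theta=0$.

For the lower bound, use Lemma B.3 with $q=1$, $K=N+2$ and alternating signs. The first coordinate of $\theta^\top S_N(x^\lambda)-\lambda$ is a polynomial in $\lambda$ of degree at most $N$. An error below $cK^{-s}/2$ would force it to change sign $N+1$ times, which is impossible. ∎

### B.5. Proof of Lemma 3.3

If $\delta>1/2$, take $\tilde x=0$. Otherwise, for $1\le j\le1/\delta$, let $\bar X_j$ be the average of the observations in $((j-1)\delta,j\delta]$. Each block contains at least $\delta/(2h)$ observations. Extend $x$ as a constant after time 1, and set $Z=\max_j|\bar X_j-x_{(j+1)\delta}|_\infty$. The subgaussian maximal inequality gives
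$$
\mathbb EZ^2\le C\delta^2+C\sigma^2(h/\delta)\log(2/\delta)\le C\delta^2.
$$
Set $\tilde x=\bar X_1$ on $[0,2\delta]$. For $j\ge2$, let $\tilde x_{(j+1)\delta}$ be the coordinatewise median of $\tilde x_{j\delta}-\delta$, $\bar X_j$ and $\tilde x_{j\delta}+\delta$, and interpolate linearly. Then $\tilde x\in\mathcal X_1$.

If $|\tilde x_{j\delta}-x_{j\delta}|_\infty\le Z$, then in each coordinate two of these three numbers are at least $x_{(j+1)\delta}-Z$, and two are at most $x_{(j+1)\delta}+Z$. By induction, the error at the nodes is at most $Z$. Hence $\|\tilde x-x\|_\infty\le C(Z+\delta)$, and (4) concludes the proof. ∎

### B.6. Proof of Theorem 3.4

Condition on the first $k-1$ batches. Then $\Phi_k$ is a fixed function of an individual's features and sampling times, with entries bounded by $A=me^{C\Lambda}$. Up to an additive constant,
$$
\mathbb E|\Phi_k\theta-y_{T_k}|^2=\theta^\top\mathbb E[\Phi_k^\top\Phi_k]\theta-2\theta^\top\mathbb E[\Phi_k^\top Y_k].
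$$
Batch $k$ estimates each of these $D^2+D$ moments with mean absolute error at most $CA^2\sqrt{m/n}$. A statistical query estimates each with error at most $CA^2/\sqrt n$, after clipping the coordinates of $Y_k$ at $\pm\sqrt n$.

Since $\theta\in[-1,1]^D$, the objective is estimated uniformly, with expected error at most $CD^2A^2\sqrt{m/n}$. Let $\mathcal R_k=\|\hat y_k-y_{T_k}\|_{L^2}$. Projection onto $W$ cannot increase the error, so
$$
\mathcal R_k\le\|\Phi_k\theta_F-y_{T_k}\|_{L^2}+CDA(m/n)^{1/4}.
$$

Now $\tilde y_{T_k}=\sum_{l\le k}\Psi_F(\tilde y_{T_{l-1}},\tilde x^l)$. By (3), (4) and $\Delta\le2/m$,
$$
|\Phi_k\theta_F-\tilde y_{T_k}|\le CN^{-s(s+1)}+\frac Cm\sum_{l<k}|\hat y_l-\tilde y_{T_l}|.
$$
Lemma 3.3 then gives
$$
\mathcal R_k\le C\big(N^{-s(s+1)}+\delta+DA(m/n)^{1/4}\big)+\frac Cm\sum_{l<k}\mathcal R_l.
$$
The discrete Gronwall lemma proves the risk bound, since $e^{C\Lambda}\le N^Ce^{2CN/m}$. The running time is established in Appendix C. ∎

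### B.7. Proof of Theorem 3.5, Corollary 3.6 and Remark 3.8

Use Lemma B.2 with $u$ uniform, and put $\hat\chi=(\hat y_m^{(1)}-1)/\eta_\ell$. If $\mathcal R^*\le\eta_\ell/20$, then
$$
\mathbb E\|\hat\chi-\chi_a\|_{L^2}^2\le1/400\qquad\text{for every }a. \tag{17}
$$

**Linear learners.** Take $\Delta=1$. The function $\hat\chi$ lies in a space of dimension at most $D+1$ whose law does not depend on $a$. By (16), this contradicts (17) for $\ell=\lceil\log_2(2D+2)\rceil$.

**SQ learners.** Take $\Delta=1/m$. Given $u$, the law of the data depends on $a$ only through $\chi_a(u)$. The expectation of a query is therefore $q_0+\langle q_1,\chi_a\rangle$, where $q_0$ and $q_1$ do not depend on $a$ and $|q_1|\le1$. By Parseval's identity, $q_0$ is a valid answer for all but $n^2$ values of $a$.

Let the oracle answer $q_0$ whenever this is valid, and fix the learner's randomness. The output is then the same for all but $n^3$ values of $a$. It is at distance less than $1/\sqrt2$ from at most one parity. The squared error, averaged over $a$, is thus at least $\frac12(1-(n^3+1)2^{-\ell})$. This contradicts (17) for $\ell=\lceil\log_2(2n^3+2)\rceil$.

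**Reduction from LPN.** Take $\Delta=1/m$. We may assume $n\le2^\ell$, since otherwise exhaustive search suffices. Let $\mu=(\eta_\ell k/m)_{k\le m}$, so that $|\mu|\le1/(400\ell^2)$. Apart from known shifts and coordinates that are pure noise, an individual's measurements have law $\mathcal N(\chi_a(u)\mu,I_m)$.

We simulate this law from an LPN sample $(u,b)$, following the idea of Ma and Wu (2015). Let $f$ be the density of the equal mixture of $\mathcal N(\pm\mu,I_m)$. Let $g(z)$ be $2\tanh(\mu\cdot z)$, clipped to $[-1,1]$. Draw $Z\sim f$. Return $Z$ with probability $(1+bg(Z))/2$, and $-Z$ otherwise.

Since $\mathbb E[b\mid u]=\chi_a(u)/2$, the output has conditional density $f(z)(1+\chi_a(u)g(z)/2)$. The desired density is $f(z)(1+\chi_a(u)\tanh(\mu\cdot z))$. The two agree when $|\mu\cdot z|\le1/2$. Over $n$ individuals, the total variation error is therefore at most $2n\exp(-1/(32|\mu|^2))\le1/100$.

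Run the learner on the simulated data. By (17) and Markov's inequality, with probability at least $0.96$ the function $\operatorname{sign}\hat\chi$ agrees with $\chi_a$ on at least $9/10$ of the inputs. In that case, for uniform $u$,
$$
\operatorname{sign}\hat\chi(u)\,\operatorname{sign}\hat\chi(u\oplus e_j)=(-1)^{a_j}
$$
with probability at least $4/5$. Majority votes over $O(\log(2\ell))$ draws recover all the $a_j$ with probability at least $0.9$. ∎

**Corollary 3.6.** Choose a power of two $N\in[c'm\log n,2c'm\log n]$. If $c$ and $c'$ are small and $n$ is large, the last term in Theorem 3.4 is at most $n^{-1/16}\le(m\log n)^{-s(s+1)}$, and $m(D^2+D)\le n$. For the two conditional statements, apply item 3 of Theorem 3.5 with $n=\lceil\ell^{2s(s+1)/\gamma}\rceil$ and with $n=\lceil\exp(\ell^{1/(1+\gamma/2)})\rceil$, respectively. ∎

**Remark 3.8.** Say that the last coordinate is measured. For the upper bound, take $\Delta=1$ and regress each $Y_k$ separately on the last row of $\phi_N(0,x_{\min(\cdot,T_k)})$. The proof of Theorem 3.4 for $m=1$ applies to each regression.

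For the lower bound, take $\Delta=1$ in Lemma B.2 and add the equation $dy^{(p)}=(g_a\mathbf 1_{[1/3,2/3]})(y^{(1)})\,dx^{(2)}$. Then $y^{(p)}_t$ is $\chi_a(u)$ times a deterministic function of $t$, equal to $\eta_\ell$ at time 1. The SQ argument applies with $\hat\chi=\hat y_m/\eta_\ell$. ∎

### B.8. Proof of Proposition 3.7

Let $\mathcal N\subset\mathcal F$ be an $\eta$-net for the sup norm on $W$, with $\log|\mathcal N|\le C\eta^{-p/s}$ (Kolmogorov and Tikhomirov, 1959). Fix $k$. Each element of $\mathcal N$ defines a predictor $f$, namely its solution at time $T_k$ driven by $\tilde x$. Let $\hat f$ minimize the empirical squared loss among these predictors.

Write $\ell_f=|Y_k-f|^2-|Y_k-y_{T_k}|^2$ and $r_f=\mathbb E|f-y_{T_k}|^2$. Subgaussianity and boundedness give
$$
\mathbb Ee^{-\ell_f/4}\le\mathbb Ee^{-|f-y_{T_k}|^2/8}\le e^{-cr_f}.
$$
Summing over the net and applying Jensen's inequality, we obtain $\mathbb E\max_f(cnr_f-\frac14\sum_i\ell_f^i)\le\log|\mathcal N|$. By (4) and Lemma 3.3,
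$$
\mathbb Er_{\hat f}\le C\min_fr_f+\frac{C\log|\mathcal N|}n\le C\Big(\eta^2+\delta^2+\frac{\eta^{-p/s}}n\Big).
$$
Take $\eta=n^{-s/(2s+p)}$.

For the lower bound, use Lemma B.3 with $q=p$ and $\lambda$ uniform on the $\lambda_j$. The Varshamov–Gilbert bound provides $2^{K^p/8}$ sign vectors whose regression functions are $\eta/\sqrt8$ apart in $L^2$. The pairwise Kullback–Leibler divergences of the samples are at most $2n\eta^2$. Fano's inequality (Tsybakov, 2009, Chapter 2), with $K=\lceil Cn^{1/(2s+p)}\rceil$, gives $\mathcal R^*\ge c\eta$. ∎

## C. Implementation details

The admissible sequences can be enumerated in time $e^{C\Lambda}$ by following the counting argument of Step 1 in Appendix B.2. Each indicator $\mathbf 1_\tau(w,x)$ requires $L$ Euler steps.

Fix $\tau$ and $\kappa$. The space $E_{M_\kappa}$ has dimension at most $N^C$. For the field $F_\tau+G_\beta$, the tensor $f_t^\kappa\otimes g_t^\kappa$ and the running integral in (11) solve a linear CDE whose matrices are affine in $\beta$. The set $\{\|\nu\|\le C_4\Lambda\}$ is downward closed. Equating the coefficients of $\beta^\nu$ therefore gives a closed linear CDE that computes the $c_{\tau,\nu}$, with dimension and matrix norms at most $e^{C\Lambda}$.

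For a piecewise linear driver, the solution is a product of one matrix exponential per piece. It suffices to compute the features to within $\Delta K^{-s}/D$, since $\theta_F\in[-1,1]^D$ and (3) is then preserved. Truncating each exponential series after $me^{C\Lambda}$ terms achieves this.

The matrix entries and initial vectors are integrals, in dimension $2p$, of explicit functions with Lipschitz constants at most $N^C$. Quadrature computes them to precision $\eta'$ in time $(N/\eta')^C$. For $\eta'\le N^{-C}$, Duhamel's formula and the growth bound behind (14) show that these errors change $\mathcal E_K$ on the polydisc by at most $e^{C\Lambda}\eta'$. By Cauchy's estimates, the same holds for its Taylor coefficients. Precision $\eta'=\Delta e^{-C\Lambda}$ is thus enough.

Finally, each problem in (2) minimizes a convex quadratic over a cube of dimension $D$, with Hessian norm at most $m^2e^{C\Lambda}$. Projected gradient descent reaches accuracy $n^{-1/2}$ in a number of steps polynomial in $m$, $n$ and $e^\Lambda$. This proves the running time in Theorem 3.4. ∎
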